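\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathbf{Reg}_{\mathsf{CB},\tau}(T)}
\newcommand{\Sm}{\mathsf{Smooth}_\tau}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\slate}{\textsf{SlateIGW}}
\newcommand{\capped}{\textsf{CappedIGW}}
\newcommand{\smooth}{\textsf{SmoothIGW}}

\title{Infinite Action Contextual Bandits:\\
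The Frontier of Regret, Reusability and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \capped{} algorithm of Rucker, Zhu and Mineiro attains smooth regret
$O(\sqrt{\tau TR})$, where $\tau$ is the smoothness level and $R$ is the regret
of a regression oracle, and its data can be importance weighted. The weights are
known only up to a normalizer, however, and the trade-off between regret and
offline utility was left open. We show that inverse gap weighting on a fresh
random slate of actions logs exactly unbiased weights and traces this trade-off.
For learners that examine $n$ actions per round and inflate the variance of
offline evaluation by at most $W$, the optimal regret is
\[
\Big(1-\frac1\tau\Big)\frac{T}{\Lambda}+\frac{\Lambda\tau R}{4},
\qquad
\Lambda=\min\Big\{\frac2\tau\sqrt{\frac{(\tau-1)T}{R}},\ W,\
\Big(\frac{\tau}{\tau-1}\Big)^{n-1}\Big\}.
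\]
This holds for $\tau\ge2$ as $\Lambda$ and $R/\ln\tau$ grow. It includes the
leading constant, except in a narrow window of $n$ where our upper and lower
bounds differ by a factor of at most two.
\end{abstract}

\section{Introduction}

A log is written once and read many times. Long after a contextual bandit has
made its decisions, its records are used to evaluate policies that were never
deployed. Three things therefore matter to its operator: the regret, the accuracy
of these later evaluations, and the computation spent on each decision.

\citet{rucker} addressed all three for infinite action spaces. Their main theorem
bounds the smooth regret of \capped{} by $\sqrt{4\kappa_\infty\tau TR}$, on the
condition that a normalizer $\kappa_t$ lies in $[1,\kappa_\infty]$ in every
round. They enforce the condition by sampling, with $\kappa_\infty=24$. They leave
two questions open. One is how to obtain accurate importance weights, since
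$\kappa_t$ is never computed. The other is to find the Pareto frontier between
online regret and offline utility.

We strengthen their theorem and answer both questions. The algorithm draws $n$
actions and runs a standard finite-action rule on them. Most of the work is in the
analysis, because at the optimal $n$ the sample is too small for concentration
inequalities to give the result.

\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:new} we prove a regret bound with no side condition,
valid for all $\tau$ at once (Theorem~\ref{thm:regret}). Once tuned, it gives
regret $(1+o(1))\sqrt{(\tau-1)TR}$ with at most
$(\frac12+o(1))\,\tau\ln\frac{T}{\tau R}$ samples per round and no $\arg\min$
oracle.
\item In Section~\ref{sec:reuse} we show that the logged weights are bounded and
exactly unbiased. Smooth policies that are competitive with the learner can be
evaluated at the same rate as under uniform exploration
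(Theorem~\ref{thm:reuse}). In Section~\ref{sec:small} we remove the $\arg\min$
oracle and the point mass from the small-loss guarantee of \citet{yin}
(Theorem~\ref{thm:small}).
\item In Section~\ref{sec:frontier} we prove a lower bound that matches
Theorem~\ref{thm:regret} jointly in regret, offline variance and computation
(Theorem~\ref{thm:frontier}).
\end{enumerate}

\section{Problem Setting}

The setting is that of \citet{rucker}. We add Definitions~\ref{def:budget}
and~\ref{def:reuse}, which quantify computation and offline utility.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $(x)_+=\max(x,0)$ and
$\E_Qg=\int g\,dQ$. All functions are measurable.

\subsection{Contextual Bandits: Reduction to Regression}

In round $t\in[T]$ the learner sees a context $x_t$, which may depend on the past.
It plays $a_t\in\cA$ and observes $\ell_t(a_t)$, where $\ell_t:\cA\to[0,1]$. Let
$\cH_t$ consist of everything that precedes the learner's randomization in round
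$t$, including $x_t$, and put $\E_t=\E[\,\cdot\mid\cH_t]$. Given $\cH_t$, the loss
function is independent of that randomization. Let $\cF$ be a class of
$[0,1]$-valued functions of a context and an action.

\begin{assumption}[Realizability]\label{asm:real}
Some $f^\star\in\cF$ satisfies $\E_t[\ell_t(a)]=f^\star(x_t,a)$ for all $t$ and $a$.
\end{assumption}

\subsection{Smoothed Regret}

Fix a probability measure $\mu$ on $\cA$. For $\tau\ge1$, let $\cQ_\tau$ be the
set of probability measures $Q\ll\mu$ with $dQ/d\mu\le\tau$. Following
\citet{zhu}, define
\[
\Sm(x)=\inf_{Q\in\cQ_\tau}\E_Qf^\star(x,\cdot),\qquad
\Reg=\E\sum_{t=1}^T\big(f^\star(x_t,a_t)-\Sm(x_t)\big).
\]

\subsection{Computational Oracles}

A sampling oracle returns independent draws from $\mu$. A regression oracle holds
a $[0,1]$-valued predictor $\hat f_t$, determined by $\cH_t$. The learner may
evaluate $\hat f_t(x_t,a)$ at actions of its choice, and afterwards passes
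$(x_t,a_t,\ell_t(a_t))$ to the oracle.

\begin{assumption}\label{asm:oracle}
For a known $R>0$ and every adaptively generated sequence of examples,
\[
\E\Big[\sum_{t=1}^T\big(\hat f_t(x_t,a_t)-\ell_t(a_t)\big)^2
-\inf_{f\in\cF}\sum_{t=1}^T\big(f(x_t,a_t)-\ell_t(a_t)\big)^2\Big]\le R .
\]
\end{assumption}

\citet{rucker} let this guarantee fail with probability $1/T$, which adds at most
one to $R$. When $|\cF|\le N$, the aggregating algorithm has square-loss regret at
most $\frac12\ln N$ on every sequence of outcomes in $[0,1]$
\citep{vovk,haussler}.

\begin{definition}\label{def:budget}
A learner has \emph{budget} $n$ if it accesses $\cF$ only by evaluating
$\hat f_t(x_t,\cdot)$, and in each round it evaluates or plays at most $n$
distinct actions. Budget $\infty$ means no restriction, so the learner may even
know $\cF$.
\end{definition}

\subsection{Reusability}

Suppose $a_t$ were drawn from $\mu$. The loss of a target $Q$ with density $q$
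could then be estimated without bias, with variance at most $\frac14\E_\mu q^2$.
We measure a learner against this baseline.

\begin{definition}\label{def:reuse}
A learner is \emph{$W$-reusable} if the following holds for every round $t$, every
history, and every probability measure $Q$ with bounded density $q=dQ/d\mu$. There
is a statistic $\hat v$ of the history, the learner's randomization and the
observed loss such that, whichever fixed function $\ell:\cA\to[0,1]$ is used as
the loss in round $t$,
\[
\E_t\hat v=\E_Q\ell\qquad\text{and}\qquad \Var_t(\hat v)\le\frac W4\,\E_\mu q^2 .
\]
The value $W=\infty$ means no restriction.
\end{definition}

The definition does not assume realizability, since offline studies often serve to
question the model class. It admits every unbiased estimator, including doubly
robust ones.

\section{Algorithms}

\subsection{Background: \capped}

\smooth{} \citep{zhu} has regret at most $2\sqrt{\tau TR}$. It needs an exact
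minimizer of $\hat f_t(x_t,\cdot)$ and puts a point mass on it. \capped{} avoids
both by sampling from the density
\[
\frac{\kappa_t\,\tau}{1+\gamma\,(\hat f_t(x_t,a)-\beta_t)_+},
\]
where $\beta_t$ is estimated from samples and $\kappa_t$ normalizes.

\paragraph{The Problems.}
\begin{itemize}
\item \textbf{An unknown normalizer.} The logged weights omit $\kappa_t$. Each
importance-weighted loss is therefore biased by a factor in $[1,24]$, which varies
from round to round.
\item \textbf{A costly side condition.} Certifying $\kappa_t\in[1,24]$ with
probability $1-\delta$ takes about $69\,\tau\ln((\tau+\gamma)/\delta)$ samples in
the analysis of \citet{rucker}, and gives regret
$\sqrt{96\tau TR}$.\footnote{These are the constants as stated. The published
proofs, optimally tuned, give leading constants $\sqrt2$ for \smooth{} and
$\sqrt{\kappa_\infty}$ for \capped.} A smaller $\kappa_\infty$ needs more samples.
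\end{itemize}

\subsection{New Approach: \slate}\label{sec:new}

\paragraph{Sampling distribution.}
Normalization is easy on a finite set. Given $y\in[0,1]^n$ and $\lambda>0$, define
\begin{equation}\label{eq:igw}
w_i=\lambda(y_i-\beta),\qquad p_i=\frac1{nw_i},\qquad
\text{where $\beta<\min_iy_i$ solves }\sum_{i=1}^np_i=1 .
\end{equation}
The solution exists and is unique, because the sum increases continuously from $0$
to $\infty$ as $\beta$ rises to $\min_iy_i$. This is the log-barrier form
\citep{foster-mis} of inverse gap weighting \citep{abe,foster-rakhlin}.
Algorithm~\ref{alg:slate} applies it to a new random slate in every round.

\begin{algorithm}[h]
\caption{\slate}\label{alg:slate}
\begin{algorithmic}[1]
\REQUIRE Exploration parameter $\lambda>0$; slate size $n\ge2$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and draw $A_1,\dots,A_n$ independently from $\mu$.
\STATE Evaluate $y_i=\hat f_t(x_t,A_i)$ and compute $w,p$ from \eqref{eq:igw}.
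\STATE Draw $I\sim p$, play $a_t=A_I$, and log the weight $\omega_t=w_I$.
\STATE Observe $\ell_t(a_t)$ and update the regression oracle.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{asm:real} and~\ref{asm:oracle}, \slate{} with any
$\lambda>0$ and $n\ge2$ satisfies, simultaneously for all $\tau\ge1$,
\[
\Reg\le\Big(1-\frac1\tau+\frac{11}n\Big)\frac T\lambda
+\Big(1+\frac{3\tau}n\Big)\frac{\lambda\tau R}4
+\Big(1-\frac1\tau\Big)^nT .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

For example, $\lambda=2\sqrt{T/(\tau R)}$ and $n\ge\tau\max\{11,\ln(4\lambda)\}$
give
\[
\Reg\le\big(\tfrac12+\tfrac7{11}+\tfrac18\big)\sqrt{\tau TR}<1.3\sqrt{\tau TR}
\]
for every $T$. The asymptotically optimal tuning is given in
Section~\ref{sec:frontier}.

Two simpler analyses fall short of this bound. Treating the slate as an $n$-armed
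problem gives $\sqrt{nTR}$, which loses a factor $\sqrt{\ln\lambda}$.
Alternatively, one can try to show that every slate contains nearly $n/\tau$ draws
from the comparator. At $n\approx\tau\ln\lambda$ this fails with probability
polynomially larger than $1/\lambda$, the most we can afford. Our proof gives up
only on slates that contain no such draw. It shows that the loss on slates with few
draws is offset by the gain on slates with many.

\paragraph{Adapting to an unknown smoothness level.}
Algorithm~\ref{alg:slate} does not use $\tau$. For $\lambda\ge e$, a single run has
regret $O(T/\lambda+\lambda\tau R)$ for all $\tau\le n/\ln\lambda$. \citet{zhu} and
\citet{rucker} obtain simultaneous guarantees from a master algorithm over
logarithmically many base learners. None is needed here.

\paragraph{Efficient implementation.}
\slate{} has budget $n$. Its only other work is to solve one monotone scalar
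equation, for which we assume exact arithmetic. Bisection takes $O(n)$ operations
per step. Numerical error does not bias the weights, as long as one logs
$1/(np_I)$ for the distribution $p$ that was actually used.

\subsection{Offline Utility}\label{sec:reuse}

For a target with density $q$, define
$\hat v_t=\frac12+\omega_t\,q(a_t)\big(\ell_t(a_t)-\frac12\big)$.

\begin{theorem}\label{thm:reuse}
Run \slate{} and let $W=1+\lambda$.
\begin{enumerate}
\item[(a)] Given $\cH_t$, the action $a_t$ has a $\mu$-density with values in
$[1/W,n]$. Moreover $1/n\le\omega_t\le W$, and $\E_t[\omega_tg(a_t)]=\E_\mu g$ for
every bounded $g$. The learner is $W$-reusable, with statistic $\hat v_t$.
\item[(b)] Suppose that Assumptions~\ref{asm:real} and~\ref{asm:oracle} hold and
that $n\ge8\tau\ln(2\tau W)$. Let the targets $Q_t\in\cQ_\tau$ be determined by
$\cH_t$. Write $V=\sum_t\E_{Q_t}f^\star(x_t,\cdot)$ for their total loss and
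$G=\E[V-\sum_tf^\star(x_t,a_t)]$ for their excess over the learner. Then
\[
\E\Big(\sum_{t=1}^T\hat v_t-V\Big)^2\le
\tau\Big(\frac94T+\lambda G+\lambda^2\tau R\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:reuse}.\end{proof}

By part (a), the conditional mean of $\omega_t$ given $a_t$ is exactly the inverse
density of $a_t$, although that density is never computed. For
$\lambda=2\sqrt{T/(\tau R)}$, the bound in (b) is at most $\tau(7T+\lambda G)$. A
policy with $G=O(\sqrt{\tau TR})$ is thus evaluated with squared error
$O(\tau T)$, the rate of uniform exploration. The factor $W$ is paid only for
policies that are far worse than the learner.

\subsection{Small Losses}\label{sec:small}

Let $\kl(f\|y)$ be the relative entropy between Bernoulli laws with means $f$ and
$y$. Under Assumption~\ref{asm:real}, an oracle with log-loss regret
$R_{\mathrm{KL}}$ satisfies
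\begin{equation}\label{eq:kl}
\E\sum_{t=1}^T\kl\big(f^\star(x_t,a_t)\,\|\,\hat f_t(x_t,a_t)\big)\le R_{\mathrm{KL}},
\end{equation}
because each summand is the conditional mean of the excess log loss over $f^\star$.

\begin{theorem}\label{thm:small}
Fix $\alpha\in(0,\frac12]$. Run \slate{} with $\lambda$ in \eqref{eq:igw} replaced
by $\lambda_t=\min\{\lambda,1/(\alpha\min_iy_i)\}$, where $1/0=\infty$. Then
Theorem~\ref{thm:reuse}(a) still holds. If \eqref{eq:kl} holds and
$\E\sum_t\Sm(x_t)\le L$, then
\[
\Reg\le4\alpha L+\frac{13\tau R_{\mathrm{KL}}}\alpha+\frac{3T}\lambda+Te^{-n/(8\tau)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:small}.\end{proof}

With $n\ge8\tau\ln\lambda$ and $\alpha$ tuned to $L$, the regret is
$O(\sqrt{\tau LR_{\mathrm{KL}}}+\tau R_{\mathrm{KL}}+T/\lambda)$. For $\lambda=T$
this is the bound of \citet[Theorem~6]{yin}, whose algorithm needs an exact
minimizer and puts a point mass on it. For $\tau\ge2$ and $\lambda\ge1$,
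Lemma~\ref{lem:floor} shows that every $(1+\lambda)$-reusable learner pays
$\Omega(T/\lambda)$, even when $L=0$.

\section{The Pareto Frontier}\label{sec:frontier}

Fix $\tau\ge2$ and define
\[
\Psi(z)=\Big(1-\frac1\tau\Big)\frac Tz+\frac{z\tau R}4,\qquad
W^\star=\frac2\tau\sqrt{\frac{(\tau-1)T}R},\qquad
W_n=\Big(\frac\tau{\tau-1}\Big)^{n-1}.
\]
The function $\Psi$ decreases on $(0,W^\star]$ to its minimum
$\Psi(W^\star)=\sqrt{(\tau-1)TR}$. For a reusability level $W$ and a budget $n$,
put
\[
\Lambda_0=\min\{W^\star,W\},\qquad \Lambda=\min\{\Lambda_0,W_n\},\qquad
\theta=\min\Big\{1,\frac{\Lambda_0}{W_n},\frac{2W_n}{\Lambda_0}\Big\}.
\]

\begin{theorem}\label{thm:frontier}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n<\infty$ and $\Lambda\ge2$. \slate{} with $\lambda=\Lambda_0-1$ is
$W$-reusable and has budget $n$. Under Assumptions~\ref{asm:real}
and~\ref{asm:oracle} it satisfies, for an absolute constant $c$,
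\[
\Reg\le\Big(1+\frac c{\ln\Lambda}\Big)(1+\theta)\,\Psi(\Lambda).
\]
\item[(b)] For each $\varepsilon\in(0,1)$ there is a $C$, depending only on
$\varepsilon$, with the following property. Let $\mu$ be uniform on $[0,1)$, let
$R=\frac12\ln N$ for an integer $N\ge\tau^C$, and let $\Lambda\ge C$. For every
$W$-reusable learner with budget $n$ there is an instance with $|\cF|\le N$,
satisfying both assumptions, on which
\[
\Reg\ge(1-\varepsilon)\,\Psi(\Lambda).
\]
Here $W$ and $n$ may be infinite.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:frontier}.\end{proof}

We draw two consequences, both in the limit where $\Lambda$ and $R/\ln\tau$ tend to
infinity.

\paragraph{The price of offline utility.}
Suppose the budget is ample, so that $W_n/\Lambda_0\to\infty$. Reusability at any
level $W\ge W^\star$ is then free, even in the leading constant and even compared
with learners that know $\cF$. Reducing the offline variance by a further factor
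$r\ge1$ multiplies the optimal regret by
\[
\frac{\Psi(W^\star/r)}{\Psi(W^\star)}=\frac12\Big(r+\frac1r\Big).
\]

\paragraph{The price of computation.}
The budget has a sharp threshold at
$n_0=\ln\Lambda_0/\ln\frac\tau{\tau-1}\le\tau\ln\Lambda_0$. Fix $\delta\in(0,1)$.
With budget $(1+\delta)n_0$, \slate{} has regret $(1+o(1))\Psi(\Lambda_0)$, which
is optimal among $W$-reusable learners of any budget. With budget
$(1-\delta)n_0$, every learner is worse by a factor $\Omega(\Lambda_0^\delta)$. The
two parts of Theorem~\ref{thm:frontier} agree to leading order whenever
$|n-n_0|/\tau\to\infty$, since then $\theta\to0$.

\section{Additional Related Work}

\paragraph{Large action spaces with smooth regret.}
Quantile and smoothed benchmarks were introduced by \citet{chaudhuri} and
\citet{krishnamurthy}. The version used here is due to \citet{zhu}, who deduce
optimality up to logarithms from \citet{agarwal12}. \citet{qin} obtain smooth regret
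from an offline regression oracle when contexts are i.i.d. \citet{yin} obtain
small-loss bounds by extending \citet{foster-krish}. Scaling the exploration
parameter by the smallest prediction, as in Theorem~\ref{thm:small}, is their idea.

\paragraph{Selecting from a random sample.}
Subsampling arms is standard in non-contextual bandits \citep{chaudhuri,zhu-nowak}.
Our marking argument is the rejection-sampling coupling of smoothed online learning
\citep{haghtalab,block}. \citet{huang} study the sample cost of competing with a
well-covered policy when the reward model is fixed and there is no exploration. The
identity behind Theorem~\ref{thm:reuse}(a) is that of resampled importance sampling
\citep{talbot}. The new step in our upper bound is the comparison across slates in
Appendix~\ref{app:regret}.

\paragraph{Offline learning in contextual bandits.}
Bounding the variance of a policy's estimate by its suboptimality, as in
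Theorem~\ref{thm:reuse}(b), is the design principle of \citet{agarwal14}.
\citet{simchi} determine the order of the trade-off between regret and estimation
error for finitely many arms without contexts.

\section{Discussion}

\citet{rucker} found that some offline utility came at no cost in regret, and they
expected a conflict beyond that point. Theorem~\ref{thm:frontier} confirms this and
locates the point at $W^\star$. It also shows that a budget of $n$ actions costs
about as much regret as a demand for $W_n$-reusability.

Some questions remain. Our bounds differ by a factor of up to two when
$n=n_0\pm O(\tau)$, and the lower bound needs $\ln|\cF|$ to be large compared with
$\ln\tau$. Budget and reusability are also required in every round. Requiring them
only on average, or allowing biased estimators, may give a different frontier.

\appendix

\section{Background: Slates and Marks}\label{app:back}

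Fix a round and condition on $\cH_t$. Write $f=f^\star(x_t,\cdot)$, $f_i=f(A_i)$ and
$\ip pf=\sum_ip_if_i$. Equation~\eqref{eq:igw} gives
\begin{equation}\label{eq:facts}
\sum_i\frac1{w_i}=n,\qquad \ip py=\beta+\frac1\lambda,\qquad
\frac1n\le w_i\le1+\lambda .
\end{equation}
For the last bound, the first identity forces $\min_iw_i\le1$, and any two weights
differ by at most $\lambda$.

Let $\cE_t=\sum_ip_i(y_i-f_i)^2$. By realizability, the excess square loss of
$\hat f_t$ over $f^\star$ in round $t$ has conditional mean
$\E_t(\hat f_t(x_t,a_t)-f(a_t))^2=\E_t\cE_t$. Assumption~\ref{asm:oracle} therefore
gives
\begin{equation}\label{eq:est}
\E\sum_{t=1}^T\cE_t\le R .
\end{equation}

\paragraph{Marks.}
Fix $Q\in\cQ_\tau$ with density $q$. For the analysis only, \emph{mark} each index
$i$ independently with probability $q(A_i)/\tau$. The number $M$ of marks has law
$\mathrm{Bin}(n,1/\tau)$. Given the set of marked indices, the actions are
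independent. Marked actions have law $Q$, and unmarked ones (when $\tau>1$) have law
$Q'=(\tau\mu-Q)/(\tau-1)$. When $M\ge1$, let $u$ be the uniform distribution on the
marked indices and let $\bar w=\ip uw$. Then
\begin{equation}\label{eq:mark}
\E_t[\ip uf\mid M=k]=\E_Qf\qquad(k\ge1).
\end{equation}

The next lemma is the usual $\chi^2$ calculation \citep{foster-mis,zhu}, carried out
on one slate.

\begin{lemma}\label{lem:slate}
If $M\ge1$, then for every $s>0$,
\[
\lambda\ip{p-u}f\le1-\frac1s+\Big(\frac n{sM}-1\Big)\bar w+\frac{\lambda^2s}4\cE_t .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:facts}, $\lambda\ip{p-u}y=1-\bar w$. The AM--GM inequality in each
coordinate gives
\[
\lambda\ip{p-u}{f-y}\le\frac{\lambda^2s}4\cE_t+\frac1s\sum_i\frac{(p_i-u_i)^2}{p_i}.
\]
The last sum equals $\sum_iu_i^2/p_i-1=n\bar w/M-1$. Add the two relations.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

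Assume $\tau>1$. The case $\tau=1$ follows by continuity of the bound, since smooth
regret is nondecreasing in $\tau$. We will use Lemma~\ref{lem:slate} with
$s\approx\tau$. The difficulty is the term containing $\bar w$, which can be of
order $\lambda$ and whose sign depends on $M$. We first show that the conditional
mean of $\bar w$ is nearly increasing in $M$, and then average.

\subsection{Replacing one action}

\begin{lemma}\label{lem:replace}
For every $y\in[0,1]^n$ there are positive $\delta_2,\dots,\delta_n$ with
$\sum_{j\ge2}\delta_j\le w_1+2$ such that changing $y_j$ alone, to any value,
decreases $w_1$ by at most $\delta_j$.
\end{lemma}
\begin{proof}
Let $\delta_j\in(0,\min_{i\ne j}w_i)$ be the solution of
$\sum_{i\ne j}(w_i-\delta_j)^{-1}=n$. After $y_j$ is changed, the other weights
become $w_i-\delta>0$ for a common shift $\delta$. They satisfy
$\sum_{i\ne j}(w_i-\delta)^{-1}<n$, so $\delta<\delta_j$.

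Subtracting the first identity of \eqref{eq:facts} from the equation for $\delta_j$
gives
\[
\frac1{w_j}=\sum_{i\ne j}\Big(\frac1{w_i-\delta_j}-\frac1{w_i}\Big)
\ge\delta_j\sum_{i\ne j}\frac1{w_i^2}.
\]
Let $i_0$ be an index of smallest weight. For $j\ne i_0$ we have
$w_j^{-2}\le w_{i_0}^{-2}$, and hence
$\sum_{i\ne j}w_i^{-2}\ge\frac12\sum_iw_i^{-2}\ge n/2$ by Cauchy--Schwarz. Therefore
\[
\sum_{j\notin\{1,i_0\}}\delta_j\le\frac2n\sum_j\frac1{w_j}=2 .
\]
If $i_0\ne1$, the one remaining term satisfies $\delta_{i_0}<w_1$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $D_k=\E_t[\bar w\mid M=k]$. The sequence $g_k=(D_k+2)/(n-k)$ is nondecreasing
on $1\le k\le n-1$.
\end{lemma}
\begin{proof}
By symmetry, $D_k$ is the mean of $w_1$ when $A_1,\dots,A_k\sim Q$ and
$A_{k+1},\dots,A_n\sim Q'$ are independent. For any $j>k$, redrawing $A_j$ from $Q$
changes this mean to $D_{k+1}$. So $D_k-D_{k+1}$ is at most the mean of $\delta_j$.
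Summing over $j>k$ and using Lemma~\ref{lem:replace},
\[
(n-k)(D_k-D_{k+1})\le D_k+2 .
\]
This rearranges to $(n-k-1)(D_k+2)\le(n-k)(D_{k+1}+2)$.
\end{proof}

\subsection{Averaging over the number of marks}

Let $b_k=\P(M=k)$ and $M'\sim\mathrm{Bin}(n-1,1/\tau)$. Choose
\[
s=n\,\E[1/M'\mid M'\ge1],\qquad \psi_k=\frac n{sk}-1 .
\]
Clearly $s>1$. The function $h(k)=\frac1{k+1}+\frac3{(k+1)(k+2)}$ is decreasing on
$k\ge0$ and is at least $1/k$ for $k\ge1$. Hence $s\le n\,\E h(M')$. Shifting the
index in the binomial sum gives $\E\frac1{M'+1}\le\frac\tau n$ and
$\E\frac1{(M'+1)(M'+2)}\le\frac{\tau^2}{n(n+1)}$. It follows that
\begin{equation}\label{eq:s}
s\le\tau\Big(1+\frac{3\tau}n\Big),\qquad\frac1s\ge\frac1\tau-\frac3n .
\end{equation}

Since $(n-k)b_k=n(1-1/\tau)\,\P(M'=k)$, the choice of $s$ gives
\begin{equation}\label{eq:zero}
\sum_{k=1}^{n}(n-k)\,b_k\psi_k=0 .
\end{equation}
The sequence $\psi_k$ is decreasing and $g_k$ is nondecreasing. So there is a number
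$g$ with $\psi_k(g_k-g)\le0$ for all $1\le k\le n-1$. By \eqref{eq:zero},
\[
\sum_{k=1}^{n-1}b_k\psi_k(D_k+2)=\sum_{k=1}^{n-1}(n-k)\,b_k\psi_k\,(g_k-g)\le0 .
\]
The term $k=n$ may be added on the left, because $\psi_n=1/s-1<0$.
Equation~\eqref{eq:zero} also gives
\[
\sum_{k=1}^nb_k\psi_k=\frac1n\sum_{k=1}^nk\,b_k\psi_k=\frac{1-b_0}s-\frac1\tau .
\]
Combining these,
\begin{equation}\label{eq:cancel}
\sum_{k=1}^nb_k\psi_kD_k\le\frac2\tau-\frac{2(1-b_0)}s .
\end{equation}

\subsection{Finishing the proof}

On $\{M=0\}$ we use $\ip pf-\E_Qf\le1$. On $\{M\ge1\}$ we use \eqref{eq:mark},
Lemma~\ref{lem:slate} and \eqref{eq:cancel}. Together they give
\[
\E_tf(a_t)-\E_Qf\le b_0
+\frac1\lambda\Big(1-b_0+\frac2\tau-\frac{3(1-b_0)}s\Big)
+\frac{\lambda s}4\,\E_t\cE_t .
\]
Here $b_0=(1-1/\tau)^n$, so $b_0/\tau\le e^{-n/\tau}/\tau\le1/(en)$. By
\eqref{eq:s}, $(1-b_0)/s\ge1/\tau-(3+1/e)/n$. The expression in parentheses is
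therefore at most $1-1/\tau+11/n$. The right side does not depend on $Q$. Take the
supremum over $Q\in\cQ_\tau$, sum over $t$, and apply \eqref{eq:est} and
\eqref{eq:s}. \qed

\section{Proof of Theorem~\ref{thm:reuse}}\label{app:reuse}

\paragraph{Part (a).}
Averaging over $I$ first,
\[
\E_tg(a_t)=\E_t\,\frac1n\sum_i\frac{g(A_i)}{w_i},\qquad
\E_t[\omega_tg(a_t)]=\E_t\,\frac1n\sum_ig(A_i)=\E_\mu g .
\]
The bounds on the density and on $\omega_t$ follow from \eqref{eq:facts}. Taking
$g=q\,(\ell-\frac12)$ shows that $\hat v_t$ is unbiased. Finally,
\[
\Var_t(\hat v_t)\le\tfrac14\E_t[\omega_t^2q(a_t)^2]
\le\tfrac W4\E_t[\omega_tq(a_t)^2]=\tfrac W4\E_\mu q^2 .
\]

\paragraph{Part (b).}
Mark the slate using $Q_t$, whose density we call $q$. Let
$B=\{n/(2\tau)\le M\le2n/\tau\}$. The Chernoff bounds give
$\P(B^c)\le2e^{-n/(8\tau)}\le1/(\tau W)$. Since $q^2\le\tau^2\cdot(q/\tau)$,
\[
\E_t[\omega_t^2q(a_t)^2]=\E_t\,\frac1n\sum_iw_iq(A_i)^2
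\le\frac{\tau^2}n\,\E_t\sum_{i\text{ marked}}w_i
\le2\tau\,\E_t[\bar w\one_B]+\tau .
\]
On $B$, Lemma~\ref{lem:slate} with $s=4\tau$ gives
$\bar w\le2+2\lambda\ip{u-p}f+2\lambda^2\tau\cE_t$. Put
$G_t=\E_{Q_t}f-\E_tf(a_t)$. By \eqref{eq:mark},
$\E_t[\one_B\ip{u-p}f]\le G_t+\P(B^c)\le G_t+1/\lambda$. Hence
\[
\E_t[\omega_t^2q(a_t)^2]\le\tau\big(9+4\lambda G_t+4\lambda^2\tau\,\E_t\cE_t\big).
\]
The errors $\hat v_t-\E_{Q_t}f$ are martingale differences, with conditional variance
at most a quarter of the left side. Sum over $t$ and use \eqref{eq:est}. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Equation~\eqref{eq:facts} holds with $\lambda_t\le\lambda$ in place of $\lambda$, so
the proof of Theorem~\ref{thm:reuse}(a) is unchanged. Write $\kl_i=\kl(f_i\|y_i)$ and
$\cK=\sum_ip_i\kl_i$. We claim that
\begin{equation}\label{eq:under}
\beta-f_i\le\frac{2np_i}\alpha\,\kl_i\qquad\text{for every }i .
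\end{equation}
Only the case $0\le f_i<\beta<y_i$ needs proof. There,
$\beta-f_i\le\beta(y_i-f_i)/y_i$ and $y_i-\beta\le y_i-f_i$. Also
$\kl_i=\int_{f_i}^{y_i}\frac{z-f_i}{z(1-z)}\,dz\ge\frac{(y_i-f_i)^2}{2y_i}$. Thus
$(\beta-f_i)(y_i-\beta)\le2\beta\,\kl_i$. The claim follows from
$1/(y_i-\beta)=\lambda_tnp_i$ and $\beta\lambda_t\le1/\alpha$.

Fix $Q\in\cQ_\tau$ and suppose $M\ge n/(2\tau)$. Averaging \eqref{eq:under} under $u$
gives $\beta\le\ip uf+4\tau\cK/\alpha$. Since
$\ip py=\beta+1/\lambda_t\le\beta+1/\lambda+\alpha\ip py$, we get
\[
(1-\alpha)\ip py\le\ip uf+\frac1\lambda+\frac{4\tau\cK}\alpha .
\]
The variational formula for relative entropy gives
\[
\alpha f_i\le\kl_i+\ln(1-y_i+y_ie^\alpha)\le\kl_i+\alpha(1+\alpha)y_i .
\]
Using $\frac{1+\alpha}{1-\alpha}\le1+4\alpha\le3$, we conclude that
\[
\ip pf\le(1+4\alpha)\ip uf+\frac3\lambda+\frac{13\tau\cK}\alpha .
\]
The event $M<n/(2\tau)$ has probability at most $e^{-n/(8\tau)}$, and on it
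$\ip pf\le1$. Take expectations using \eqref{eq:mark}, optimize over $Q$, sum over
$t$, and apply \eqref{eq:kl}. \qed

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\subsection{The upper bound}

Reusability follows from Theorem~\ref{thm:reuse}(a). From $W_n\ge\Lambda\ge2$ and
$\ln\frac\tau{\tau-1}\le\frac1{\tau-1}$ we get $n\ge2$ and
$n\ge\frac\tau2\ln\Lambda$. Also $1-1/\tau\ge\frac12$ and
$1/\lambda\le(1+2/\Lambda)/\Lambda_0$. Theorem~\ref{thm:regret} thus gives, for an
absolute constant $c$,
\[
\Reg\le\Big(1+\frac c{\ln\Lambda}\Big)\Psi(\Lambda_0)
+\Big(1-\frac1\tau\Big)\frac T{W_n}.
\]
If $W_n\ge\Lambda_0$, then $\Lambda=\Lambda_0$ and the last term is at most
$(\Lambda_0/W_n)\Psi(\Lambda)=\theta\Psi(\Lambda)$. Otherwise $\Lambda=W_n$ and the
last term is at most $\Psi(\Lambda)$. In that case
$\Lambda<\Lambda_0\le W^\star$ gives
\[
\Psi(\Lambda_0)\le\min\big\{\Psi(\Lambda),\,2(1-1/\tau)T/\Lambda_0\big\}
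\le\theta\,\Psi(\Lambda).
\]
This proves (a).

\subsection{Three sources of regret}

From now on $\mu$ is uniform on $[0,1)$ and $x_t=t$. The first lemma is a two-point
argument in the manner of \citet{chapman}.

\begin{lemma}[Reusability]\label{lem:floor}
Suppose $f^\star(t,\cdot)=\one_S$ with $S=[1/\tau,1)$. Then $\Sm(t)=0$, and every
$W$-reusable learner has expected regret at least $(1-1/\tau)/(W+1)$ in round $t$.
\end{lemma}
\begin{proof}
The uniform law on $[0,1/\tau)$ is in $\cQ_\tau$ and has loss zero. So the
conditional regret is $\pi=\P(a_t\in S\mid\cH_t)$. Apply
Definition~\ref{def:reuse} to $Q=\mu(\cdot\mid S)$, for which
$\E_\mu q^2=1/\mu(S)$. Let $U$ be the value of $\hat v$ under $\ell=\one_S$ minus its
value under $\ell=0$, with the same randomization. Then $\E_tU=1$ and
$\Var_t(U)\le W/\mu(S)$. Moreover $U=0$ unless $a_t\in S$. By Cauchy--Schwarz,
$1\le\pi\,\E_tU^2\le\pi(1+W/\mu(S))$. Hence $\pi\ge\mu(S)/(W+1)$.
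\end{proof}

\begin{lemma}[Computation]\label{lem:budget}
Split $[0,1)$ into $K$ equal cells. Independently of the past and of the other cells,
give each cell the value $0$ with probability $1/\tau$ and $1$ otherwise. Let both
$f^\star(t,\cdot)$ and $\hat f_t(t,\cdot)$ equal this function. Then every learner
with budget $n$ has expected regret at least $(1-1/\tau)^n-\sqrt{\tau/K}$ in round $t$.
\end{lemma}
\begin{proof}
Fix the learner's earlier observations and its random seed. Simulate the round with
every evaluation answered by $1$. The actions evaluated or played lie in at most $n$
cells. With probability at least $(1-1/\tau)^n$, all these cells have value $1$. The
real run then coincides with the simulation and has loss $1$. If $Z$ is the fraction
of cells with value $0$, then $\Sm(t)=(1-\tau Z)_+$. Its mean is at most
$\tau\sqrt{\Var(Z)}\le\sqrt{\tau/K}$.
\end{proof}

The third lemma is a random-coding bound. It combines familiar ingredients: random
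advice as in \citet{kale}, a list-decoding union bound \citep{elias}, and a strong
converse in the style of \citet{arimoto}. We give the full proof because the constant
matters.

\begin{lemma}[Estimation]\label{lem:code}
For each $\eta\in(0,\frac1{10}]$ there is a $C$ with the following property. Let
$\tau\ge2$, $N\ge\tau^C$ and $m\ge7\tau\eta^{-2}\ln N$. There are
$f_1,\dots,f_N:[m]\times[0,1)\to[0,1]$ such that, with Bernoulli losses and $f^\star$
uniform among them, every learner has expected regret at least
$(1-9\eta)\sqrt{(\tau-1)m(\ln N)/2}$ in rounds $1,\dots,m$.
\end{lemma}
\begin{proof}
\emph{The code.} View $[0,1)$ as a circle and split it into $K=\lceil\tau/\eta\rceil$
equal cells. Let $k=\lceil7\tau\eta^{-2}\ln K\rceil$ and
$h=\lceil(1+3\eta)m/\tau\rceil$. Note that $h\le(1+4\eta)m/\tau$. For $t\in[m]$ and
$j\in[N]$, draw independent uniformly placed arcs $S_{tj}$ of length $1/\tau$.

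A fixed cell meets $S_{tj}$ with probability at most $(1+\eta)/\tau$. Fix one cell
for each round and a set of $k$ indices $j$. Consider the pairs $(t,j)$, with $j$ in
the set, for which $S_{tj}$ meets the cell of round $t$. By the Chernoff bound, their
number reaches $(1+\eta)^2km/\tau$ with probability at most $e^{-\eta^2km/(3\tau)}$.
There are at most $K^mN^k\le e^{2\eta^2km/(7\tau)}$ choices of cells and indices, and
$(1+\eta)^2\le1+3\eta$. So we can fix arcs such that, for every action sequence, fewer
than $k$ of the events
\[
B_j=\{H_j\ge h\},\qquad H_j=\#\{t\le m:a_t\in S_{tj}\},
\]
occur.

\emph{The class.} Put
\[
\Delta=(1-5\eta)\sqrt{\frac{\ln N}{2(\tau-1)m}},\qquad
f_j(t,a)=\frac12+\Delta-\tau\Delta\,\one\{a\in S_{tj}\}.
\]
Then $|2f_j-1|\le2(\tau-1)\Delta\le\eta$. Under $f_j$ the best kernel is uniform on
$S_{tj}$, so the regret is $\tau\Delta(m-H_j)\ge0$. Outside $B_j$ it is at least
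$(\tau-1-3\eta)\Delta m\ge(1-3\eta)(\tau-1)\Delta m$. Let $\P_j$ be the law of the
interaction under $f_j$. Since $(1-\eta)(1-3\eta)(1-5\eta)\ge1-9\eta$, it remains to
show that $\frac1N\sum_j\P_j(B_j)\le\eta$.

\emph{Change of measure.} Let $\P_0$ be the law under which all losses are fair coins.
Fix $j$. Let $\rho$ be the round in which $a_t\in S_{tj}$ holds for the $h$th time,
or $m$ if there is no such round. The event $B_j$ is determined by round $\rho$. With
$d_t=f_j(t,a_t)-\frac12$, the likelihood ratio of $\P_j$ to $\P_0$ up to that round is
\[
Z=\prod_{t\le\rho}\big(1+2d_t(2\ell_t(a_t)-1)\big).
\]
On every path,
\begin{equation}\label{eq:info}
2\sum_{t\le\rho}d_t^2\le2\Delta^2\big(m+\tau(\tau-2)h\big)
\le2(1+4\eta)(\tau-1)m\Delta^2\le(1-\eta)(1-5\eta)\ln N .
\end{equation}
For $i\ge2$ we have $|\binom{1+\eta}i|\le\binom{1+\eta}2$. So for $|z|\le\eta$ the
binomial series gives
\[
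\frac{(1+z)^{1+\eta}+(1-z)^{1+\eta}}2
\le1+\frac{(1+\eta)\eta}2\cdot\frac{z^2}{1-\eta^2}
\le\exp\Big(\frac{\eta z^2}{2(1-\eta)}\Big).
\]
Apply this with $z=2d_t$ in each round. It shows that
$Z^{1+\eta}\exp\big(-\frac{2\eta}{1-\eta}\sum_{t\le\rho}d_t^2\big)$ is the stopped
value of a $\P_0$-supermartingale that starts at $1$. By \eqref{eq:info}, the
$\P_0$-mean of $Z^{1+\eta}$ is at most $N^{\eta(1-5\eta)}$. H\"older's inequality now
gives
\[
\P_j(B_j)\le\big(N^{1-5\eta}\,\P_0(B_j)\big)^{\eta/(1+\eta)} .
\]
The choice of arcs ensures $\sum_j\P_0(B_j)\le k$. By concavity,
\[
\frac1N\sum_j\P_j(B_j)\le\big(kN^{-5\eta}\big)^{\eta/(1+\eta)}.
\]
Finally, $k\le c_\eta\tau^2$ for a constant $c_\eta$ depending only on $\eta$, while
$N\ge\tau^C$ and $\tau\ge2$. So the right side is at most $\eta$ once $C$ is large
enough in terms of $\eta$.
\end{proof}

\subsection{Finishing the lower bound}

Let $\eta=\varepsilon/10$ and
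\[
m^\star=T\Big(\frac\Lambda{W^\star}\Big)^2=\frac{\tau^2\Lambda^2R}{4(\tau-1)}\le T,
\qquad m=\lfloor m^\star\rfloor .
\]
We have $m^\star\ge\tau\Lambda^2(\ln N)/8$. So for $C$ large in terms of $\eta$,
Lemma~\ref{lem:code} applies to $m$, and also $m\ge(1-\eta)m^\star$ and
$\Lambda/(\Lambda+1)\ge1-\eta$.

In the first $m$ rounds, use the class of Lemma~\ref{lem:code} with the aggregating
algorithm as the oracle. In later rounds, let all $N$ functions coincide, and let both
the loss and the oracle's prediction equal their common value.
Assumptions~\ref{asm:real} and~\ref{asm:oracle} then hold with $R=\frac12\ln N$. In
the first $m$ rounds the oracle's answers depend only on the arcs and the observed
data. Lemma~\ref{lem:code} therefore applies to the learner and oracle together, and
these rounds contribute at least
\[
(1-10\eta)\sqrt{(\tau-1)m^\star R}=(1-10\eta)\,\frac{\Lambda\tau R}2 .
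\]

If $\Lambda=W^\star$, then $m=T$ and there are no later rounds. Otherwise choose the
common value as in Lemma~\ref{lem:floor} if $\Lambda=W$. If instead $\Lambda=W_n$,
draw it in advance, independently for each round, as in Lemma~\ref{lem:budget} with
$K$ large, and recall that $(1-1/\tau)^n=(1-1/\tau)/W_n$. In both cases each later
round contributes at least $(1-\eta)(1-1/\tau)/\Lambda$.

Since $(1-1/\tau)\,m^\star/\Lambda=\Lambda\tau R/4$, the expected regret on this
random instance is at least
\[
(1-10\eta)\Big[\frac{\Lambda\tau R}2
+\Big(1-\frac1\tau\Big)\frac{T-m^\star}\Lambda\Big]
=(1-\varepsilon)\,\Psi(\Lambda).
\]
Some realization of the instance has regret at least this large. \qed

\end{document}
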